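\documentclass[12pt,oneside]{amsart}
\usepackage{geometry,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The error in the TAP-Plefka principle]{The sharp error in the TAP-Plefka variational principle for the spherical SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belius and Kistler showed that the log-partition function of the spherical Sherrington-Kirkpatrick model equals the maximum of the TAP free energy under Plefka's condition, up to an error $o(N)$. We determine this error for Gaussian couplings. Its largest absolute value, over a bounded range of inverse temperatures extending past the critical one and over all external fields of bounded norm, is $\frac14\log N$, with Gaussian fluctuations of variance $\frac16\log N$. For bounded deterministic parameters with $\beta$ bounded away from zero, the error obeys one explicit central limit theorem, valid in all scaling regimes. We also prove a finite $N$ bound for arbitrary coupling matrices of bounded norm, which extends the principle to Lipschitz external fields depending on $o(N)$ directions.
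\end{abstract}
\maketitle

\section{Introduction}

The approach of Thouless, Anderson and Palmer (TAP) \cite{TAP} describes a mean field spin glass through a random function of the magnetization, whose relevant arguments are singled out by a condition due to Plefka \cite{Plefka}. For the spherical Sherrington-Kirkpatrick (SK) model, Belius and Kistler \cite{BK} turned this description into a rigorous variational principle for the leading order of the free energy. Since the TAP free energy depends on the disorder, one may hope that it follows the free energy of each sample much more closely than this. In this paper we find out exactly how closely.

Let $J_{ij}$ be iid standard Gaussians and let $H_N(\sigma)=\sqrt N\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j$. Write $E$ for the uniform probability measure on the unit sphere of $\R^N$. For $\beta>0$ and $h\in\R^N$ the partition function and the TAP free energy are
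\begin{gather*}
Z_N(\beta,h)=E\big[e^{\beta H_N(\sigma)+Nh\cdot\sigma}\big],\\
H_{TAP}(m)=\beta H_N(m)+Nh\cdot m+\frac N2\log(1-|m|^2)+N\frac{\beta^2}2(1-|m|^2)^2 .
\end{gather*}
We study the error
\[
\Delta_N(\beta,h)=\log Z_N(\beta,h)-\sup_{|m|<1,\ \beta(1-|m|^2)\le1/\sqrt2}H_{TAP}(m).
\]
The main theorem of \cite{BK} says that $\Delta_N/N\to0$ in probability, for fixed $\beta$ and deterministic fields of fixed norm. Our first result gives the optimal rate and constant. It is uniform, so the temperature and the field may be chosen after seeing the disorder.

\begin{thm}\label{thm:uniform}
Fix $K>1/\sqrt2$, and let suprema run over all $\beta\in(0,K]$ and $h\in\R^N$ with $|h|\le K$. Then $\sup\Delta_N(\beta,h)$ is bounded in probability, and
\[
\frac{\sup|\Delta_N(\beta,h)|-\frac14\log N}{\sqrt{\frac16\log N}}\to\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{thm}

The second result gives the law of the error throughout the phase diagram.

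\begin{thm}\label{thm:clt}
Fix $K\ge1$ and deterministic sequences $\beta_N\in[1/K,K]$ and $h_N\in\R^N$ with $|h_N|\le K$. Let $q=q_N$ be the largest solution in $[0,1)$ of
\begin{equation}\label{eq:q}
q=(|h_N|^2+2\beta_N^2q)(1-q)^2,
\end{equation}
and let $a=a_N=\max\{1-2\beta_N^2(1-q)^2,\,N^{-1/3}\}$. Then
\[
\frac{\Delta_N(\beta_N,h_N)-\frac34\log a+\frac12\log\big((1-q)^2a+2q(1-q)\big)}{\sqrt{\frac12\log(1/a)}}\to\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{thm}

The third result is deterministic. For a compactly supported probability measure $\mu$ on $\R$, let $\mu_+$ be the right endpoint of its support and put
\[
u_c=\int\frac{\mu(dx)}{\mu_+-x}\in(0,\infty],\qquad
\phi(u)=\inf_{z>\mu_+}\Big\{zu-1-\int\log(z-x)\mu(dx)\Big\}.
\]
For a symmetric $N\times N$ matrix $M$ and a function $f$ on the closed unit ball, let
\[
\Delta(M,f,\mu)=\log E\big[e^{\frac N2\sigma^TM\sigma+Nf(\sigma)}\big]
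-\frac N2\sup_{0<1-|m|^2\le u_c}\big\{m^TMm+2f(m)+\phi(1-|m|^2)\big\}.
\]
If $\mu$ is the semicircle law on $[-2b,2b]$, then $u_c=1/b$ and $\phi(u)=\log u+b^2u^2/2$ for $u\le u_c$. Taking $b=\sqrt2\beta$ gives back $H_{TAP}$ and Plefka's condition.

\begin{thm}\label{thm:general}
Let $K\ge1$ and $1\le k<N$. Assume that the support of $\mu$ and the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $M$ lie in $[-K,K]$. Assume that $f$ is $K$-Lipschitz and depends only on the projection of its argument onto a subspace of dimension $k$. Put
\[
r=k+\sup_{x\in\R}\big|\#\{i:\lambda_i>x\}-N\mu((x,\infty))\big| .
\]
Then, with $C$ depending only on $K$,
\begin{equation}\label{eq:general}
|\Delta(M,f,\mu)|\le Cr\log(2+N/r)+CN(\mu_+-\lambda_{k+1})_+ .
\end{equation}
If $\mu$ is a centered semicircle law, the last term can be omitted.
\end{thm}

\begin{cor}\label{cor:general}
Suppose that the symmetric matrices $M_N$ have bounded norms and that their empirical spectral distributions converge weakly to $\mu$. If the $f_N$ are uniformly Lipschitz and depend only on projections of rank $o(N)$, then $\Delta(M_N,f_N,\mu)=o(N)$.
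\end{cor}

\subsection{Discussion}

\subsubsection{The size of the error}
The number $a$ in Theorem \ref{thm:clt} is the slack in Plefka's condition at the replica symmetric overlap $q$, cut off at $N^{-1/3}$. The error is bounded in probability exactly when this slack stays away from zero. This is the case for fixed $\beta$ and fixed $|h|>0$, where $\log Z_N$ itself fluctuates on the scale $\sqrt N$. For fixed $\beta>1/\sqrt2$ and $|h_N|=N^{-\alpha}$ with $\alpha>0$, the error is $-\min(\frac32\alpha,\frac14)\log N$ to leading order. In particular the Tracy-Widom fluctuations of the low temperature phase are carried by the TAP maximum, and what remains is Gaussian.

\subsubsection{General couplings and fields}
Theorems \ref{thm:uniform} and \ref{thm:clt} are proved for Gaussian couplings only. For Wigner matrices with subexponential entries, rigidity \cite[Theorem 2.2]{EYY} gives $r\le k+N^{o(1)}$ with probability tending to one. Theorem \ref{thm:general} then bounds the error by $N^{o(1)}$, simultaneously for all bounded linear fields. At the end of Section \ref{sec:general} we show that the order $k\log(N/k)$ in \eqref{eq:general} is attained. Thus the rank $o(N)$ in Corollary \ref{cor:general} cannot be replaced by $cN$ for any $c>0$.

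\subsubsection{Previous work}
The closest result is due to Belius, Briend and Fomichov \cite{BBF}, who extended \cite{BK} to general coupling matrices with the functional used above. They prove $\Delta=o(N)$ for Lipschitz fields of bounded rank, assuming that $\mu$ has a positive density on an interval, that $u_c<\infty$, and that there are no outliers. Corollary \ref{cor:general} removes these three assumptions and allows rank $o(N)$, and Theorem \ref{thm:general} supplies a rate. Other leading order extensions treat several coupled spheres \cite{BFK} and mixed $p$-spin models \cite{Subag,CPS,Belius}.

Belius and Fr\"ober \cite{BF} computed fluctuations of the TAP maximum, and left open the remaining contribution to the free energy. For linear fields this is the quantity in Theorem \ref{thm:clt}. Liu and Yu \cite{LY} proved that the TAP error is bounded in probability for spherical Bayesian linear regression at a fixed noise level, where the relevant spectral parameter stays away from the spectrum.

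The fluctuations of $\log Z_N$ itself have been studied through the contour integral of \cite{KTJ}. At zero field this was done by Baik and Lee \cite{BL}, and near the critical temperature by Landon \cite{Landon} and by Johnstone, Klochkov, Onatski and Pavlyshyn \cite{JKOP2}. The TAP maximum is explicit when $h=0$, so that case of Theorem \ref{thm:clt} can largely be read off from their expansions (see in particular \cite[Proposition 5.3]{Landon}), and we do not regard it as new. Various scalings of a field independent of the disorder are treated in \cite{BCLW,LS2,curve}. These works do not compare $\log Z_N$ with the TAP maximum uniformly in the field.

\subsection{A word on the proof}
Instead of slicing the sphere as in \cite{BK,BBF}, we express both terms of $\Delta_N$ through the minimum of a convex function of one variable (Section \ref{sec:reduction}). For the TAP maximum this is Lagrange duality, as in the trust region problem \cite{MS} and in \cite{BF}. Plefka's condition is what makes the duality exact. For $Z_N$ we condition a Gaussian vector on its norm, as in \cite{KW,LY}. The field enters the two functions in the same way, and they differ only by a centered log-determinant. A deterministic bound on this difference gives Theorem \ref{thm:general} (Section \ref{sec:general}).

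For the sharp results we must control the log-determinant at all distances from the spectrum simultaneously, with no logarithmic loss (Section \ref{sec:logdet}). Parametrized by $t=\log(1/a)\in[0,\frac13\log N]$, it contributes $t/4$ plus a term of size $\sqrt t$. Whatever the field, the curvature at the minimum contributes between $-t$ and $-t/2$. The total drift thus lies between $-\frac34t$ and $-\frac14t$, which leads to Theorem \ref{thm:uniform} (Section \ref{sec:uniform}). In Section \ref{sec:clt} we locate the minimum for deterministic fields and prove Theorem \ref{thm:clt}.

\section{Notation and basic facts}

Positive constants $c,C$ may change from line to line and never depend on $N$. We write $x\asymp y$ for $cy\le x\le Cy$. A term $\OP(1)$ is bounded in probability and a term $\oP(1)$ tends to zero in probability. Such a bound is called uniform if it holds for the supremum over the parameters in question. We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm.

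Given $\mu$, let $L_\mu(z)=\int\log(z-x)\mu(dx)$ for $z>\mu_+$. If $u_c<\infty$, continue $L_\mu$ to $z\le\mu_+$ linearly with slope $u_c$. Otherwise set $L_\mu=-\infty$ there. Where it is finite, $L_\mu$ is concave and $C^1$ with $L_\mu'\in(0,u_c]$. For all $z\in\R$ and finite $u\in(0,u_c]$,
\begin{equation}\label{eq:young}
\phi(u)\le zu-1-L_\mu(z),\qquad\text{with equality if }u=L_\mu'(z).
\end{equation}
If $\mu$ is supported in $[-K,K]$, comparison with $\log(z\pm K)$ gives
\begin{equation}\label{eq:phi}
|\phi(u)-\log u|\le Ku .
\end{equation}

For the semicircle law on $[-2,2]$ we write $L=L_\mu$ and $g=L'$, so that $g=1$ on $(-\infty,2]$. For $z>2$ we always use the notation $\kappa=z-2$ and $\omega=\sqrt{z^2-4}\ge2\sqrt\kappa$. Then
\begin{equation}\label{eq:g}
z=g+\frac1g,\qquad\omega=\frac1g-g,\qquad-g'=\frac g\omega=\frac{g^2}{1-g^2},\qquad g''=\frac2{\omega^3}.
\end{equation}
In particular $1-g^2\asymp\min(\sqrt\kappa,1)$ and $\kappa^2|g'|\asymp\kappa^3g''\asymp\min(\kappa^{3/2},1)$.

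Let $W=(J+J^T)/\sqrt{2N}$ and $b=\sqrt2\beta$, so that $\beta H_N(\sigma)=\frac N2b\,\sigma^TW\sigma$. The matrix $W$ has density proportional to $e^{-N\tr W^2/4}$. From Section \ref{sec:logdet} on, $\lambda_1>\dots>\lambda_N$ are its eigenvalues, and
\begin{gather*}
\eta=N^{-2/3},\qquad R(z)=(z-W)^{-1},\qquad g_N=\tfrac1N\tr R,\\
Y(z)=\log\det(z-W)-NL(z),\qquad D=Y'=N(g_N-g)\qquad(z>\lambda_1).
\end{gather*}
Note that $1/(N\eta)=\sqrt\eta$, and that $Y$ and $D$ vanish at $+\infty$.

We import one result from random matrix theory: $\eta^{-1}(\lambda_1-2,\lambda_2-2)$ converges in law to a pair of almost surely distinct random variables \cite{RRV}. By symmetry it follows also that $\PP(\|W\|\le3)\to1$.

Gaussian integration by parts in $\EE[\tr(WR)\Psi]$ gives the loop equation
\begin{equation}\label{eq:loop}
N\,\EE\big[(zg_N-1-g_N^2)\Psi\big]=\frac1N\EE\big[\Psi\tr R^2+2\tr(R\nabla\Psi)\big].
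\end{equation}
Here $\Psi$ is a smooth function of $W$ that grows at most polynomially together with its gradient, taken for the trace inner product. The point $z$ is either non-real, or real with $z-\lambda_1$ bounded below by a positive number on the support of $\Psi$. We will use $\nabla Y=-R$ and $\nabla\tr R^j=jR^{j+1}$.

\section{Reduction to one variable}\label{sec:reduction}

In this section $3\le n\le N$, $\rho\in(0,1]$, $h\in\R^n$, and $M$ is a symmetric $n\times n$ matrix with largest eigenvalue $\lambda$. For $z>\lambda$ put
\begin{gather*}
Q(z)=z\rho-1+h^T(z-M)^{-1}h,\\
G(z)=Q(z)-L_\mu(z),\qquad G_N(z)=Q(z)-\tfrac1N\log\det(z-M).
\end{gather*}
The function $G_N$ is strictly convex and diverges at both ends of $(\lambda,\infty)$. Let $\gamma$ be its minimizer. Let
\[
I=\frac{\Gamma(N/2)}{\pi^{N/2}}\int_{\R^n}\delta_0(|y|^2-\rho)\,e^{\frac N2y^TMy+Nh\cdot y}dy ,
\]
where $\delta_0$ is the Dirac mass. If $n=N$ and $\rho=1$, this is the partition function.

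\begin{prop}\label{prop:reduction}
We have
\begin{equation}\label{eq:dual}
\sup_{0<\rho-|y|^2\le u_c}\big\{y^TMy+2h\cdot y+\phi(\rho-|y|^2)\big\}=\inf_{z>\lambda}G(z)
\end{equation}
and
\begin{equation}\label{eq:saddle}
\log I=\frac N2G_N(\gamma)-\frac12\log G_N''(\gamma)+\frac{N-n}2\log\frac N{2\pi}+\mathsf e ,
\end{equation}
where $|\mathsf e|$ is bounded by an absolute constant. Moreover $\mathsf e\to0$ if $N\to\infty$ and $(\gamma-\lambda)^2\tr(\gamma-M)^{-2}\to\infty$, uniformly in all other data.
\end{prop}

For \eqref{eq:saddle} we need a local estimate that remains valid when one direction dominates the variance.

\begin{lem}\label{lem:density}
Let $\xi$ be a nondegenerate Gaussian vector in $\R^n$, $n\ge3$, with any mean and with covariance $\Sigma$. Let $v=\operatorname{Var}|\xi|^2$, and let $p$ be the density of $(|\xi|^2-\EE|\xi|^2)/\sqrt v$. Then $c\le p(0)\le C$ for absolute constants, and $p(0)\to(2\pi)^{-1/2}$ as $\|\Sigma\|^2/v\to0$.
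\end{lem}

\begin{proof}
By scaling and rotation assume that $v=1$ and $\Sigma=\operatorname{diag}(c_i)$. Let $y$ be the mean. The logarithm of $\EE e^{-w(|\xi|^2-\EE|\xi|^2)}$ equals
\[
\Phi_\nu(w)=\frac12\int\frac{w^2}{1+tw}\nu(dt),\qquad
\nu(dt)=\sum_i\big(t1_{[0,2c_i]}(t)\,dt+4c_iy_i^2\,\delta_{2c_i}(dt)\big).
\]
The total mass of $\nu$ is $v=1$, so $\nu$ is a probability measure on $[0,2]$. In the sectors $\pi/2\le|\arg w|\le2\pi/3$ we have $e^{\Phi_\nu(w)}=O(|w|^{-n/2})$, with a constant depending on $\xi$. For $x\ge0$ we can therefore rotate the contour in the inversion formula, and get
\[
p(x)=p_\nu(x):=\frac1{2\pi i}\int_{|\arg w|=2\pi/3}e^{\Phi_\nu(w)+xw}dw .
\]
On the new contour
\[
\operatorname{Re}\frac{w^2}{1+tw}=-\frac{|w|^2(1+t|w|)}{2|1+tw|^2}\le-\frac{|w|^2}{2(1+2|w|)} .
\]
Hence $p_\nu(x)$ is defined, bounded and jointly continuous for $x\ge0$ and $\nu$ in the compact set of all probability measures on $[0,2]$. This gives the upper bound. It also gives the last claim, since there $\nu\to\delta_0$.

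For the lower bound it suffices to show that $p_\nu(0)>0$ for every limit point $\nu\ne\delta_0$ of measures of the above form. Such a $\nu$ corresponds to a centered infinitely divisible variable with Gaussian variance $\nu(\{0\})$ and L\'evy density $\int_{t>0}(2t^3)^{-1}e^{-x/t}\nu(dt)$ on $x>0$. By weak convergence, its density on $(0,\infty)$ is $p_\nu$. Choose $\eps>0$ with $\nu([\eps,2])>0$. Split the variable into independent centered parts $\xi_1+\xi_2$, where $\xi_1$ comes from $t\ge\eps$. Then $\xi_1$ is a compound Poisson variable minus a constant $\alpha>0$, and its jump density $j$ is positive and decreasing on $(0,\infty)$. As $\xi_2$ is centered, $\PP(-T\le\xi_2\le0)>0$ for some $T$. On restricting to this event and to exactly one jump, we see that $p_\nu$ is at least a positive multiple of $j(1+\alpha+T)$ on $(0,1)$. By continuity $p_\nu(0)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
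For $z>\lambda$ we have $y^TMy+2h\cdot y\le z|y|^2+h^T(z-M)^{-1}h$, with equality at $y(z)=(z-M)^{-1}h$. Adding \eqref{eq:young} proves ``$\le$'' in \eqref{eq:dual}. Where $G$ is finite,
\[
G'(z)=\rho-|y(z)|^2-L_\mu'(z),
\]
and this tends to $\rho$ as $z\to\infty$. If $G'$ has a zero $z$, then $y(z)$ is admissible and gives equality. Otherwise $G'>0$, so $L_\mu'$ and $y(z)$ stay bounded as $z$ decreases. It follows that $L_\mu$ is finite near $\lambda$ and that $h$ is orthogonal to $\ker(\lambda-M)$. Moreover $y(z)$ has a limit $y_0$ as $z\downarrow\lambda$, with $|y_0|^2\le\rho-L_\mu'(\lambda)$. Add to $y_0$ an element of $\ker(\lambda-M)$ so that equality holds here. The resulting vector is admissible and has value $G(\lambda+)$. This proves \eqref{eq:dual}.

Next let $\xi$ be Gaussian with mean $y(\gamma)$ and covariance $\Sigma=\frac1N(\gamma-M)^{-1}$. The equation $G_N'(\gamma)=0$ says that $\EE|\xi|^2=\rho$, and $v=\operatorname{Var}|\xi|^2=\frac2NG_N''(\gamma)\ge2\tr\Sigma^2$. Completing the square gives
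\[
I=\frac{\Gamma(N/2)}{\pi^{N/2}}\Big(\frac{2\pi}N\Big)^{n/2}e^{\frac N2(G_N(\gamma)+1)}\frac{p(0)}{\sqrt v}.
\]
By Stirling's formula, \eqref{eq:saddle} holds with $\mathsf e=\log(\sqrt{2\pi}\,p(0))+O(1/N)$. Now apply Lemma \ref{lem:density}.
\end{proof}

\section{General couplings and fields}\label{sec:general}

In this section we prove Theorem \ref{thm:general} by applying Proposition \ref{prop:reduction} on each affine subspace on which $f$ is forced to be constant. Constants depend only on $K$.

We may assume that $f(0)=0$. By \eqref{eq:phi} and $u_c\ge1/(2K)$, both terms in $\Delta(M,f,\mu)$ are $O(N)$. So we may also assume that $r\le c_0N$, where $c_0\le1/4$ is fixed below. Let $\ell$ denote the right-hand side of \eqref{eq:general} with $C=1$, omitting its last term if $\mu$ is a centered semicircle law. Note that $\ell\ge\log N$ and $\ell\ge k\log(2+N/k)$.

Let $\mathcal U$ be the $k$-dimensional subspace on which $f$ depends. Let $M'$ be the compression of $M$ to $\mathcal U^\perp$, with eigenvalues $\lambda'=\lambda_1'\ge\lambda_2'\ge\dots$. For $x\in\mathcal U$ with $|x|<1$, let $\rho=1-|x|^2$ and let $h_x$ be the projection of $Mx$ onto $\mathcal U^\perp$. Define $G,G_N,\gamma$ and $I=I_x$ from $(M',h_x,\rho)$, with $n=N-k$.

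\begin{lem}\label{lem:compare}
We have $N|\inf G-\inf G_N|+|\log G_N''(\gamma)|\le C\ell+Cr\log(1/\rho)$.
\end{lem}

\begin{proof}
Since $|h_x|\le K$, both $G$ and $G_N$ are increasing to the right of $z_+=4K/\rho$. Together with $G_N'(\gamma)=0$, this shows that the eigenvalues of $(\gamma-M')^{-1}$ lie in $[c\rho,N\rho]$. Using $G_N'(\gamma)=0$ again we get $c\rho^2\le G_N''(\gamma)\le2N\rho^2$, which bounds the second term.

Put $z_-=\max(\lambda',\mu_+)+r/N$. Both $G(z)-z\rho$ and $G_N(z)-z\rho$ are nonincreasing. Restricting the two infima to $[z_-,z_+]$ therefore changes each by at most
\begin{equation}\label{eq:shift}
z_--\lambda'=r/N+(\mu_+-\lambda')_+ .
\end{equation}
By interlacing, $\lambda'\ge\lambda_{k+1}$, and the signed measure $\nu=\sum_i\delta_{\lambda_i'}-N\mu$ satisfies $|\nu((s,\infty))|\le r$ for all $s$. For $z\in[z_-,z_+]$, integration by parts gives
\begin{equation}\label{eq:ibp}
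\Big|\int\log(z-s)\nu(ds)\Big|\le r|\log(z+K)|+r\int_{-K}^{z-r/N}\frac{ds}{z-s}\le Cr\log\frac{2+N/r}{\rho}.
\end{equation}
The left-hand side is $N|G(z)-G_N(z)|$. This proves the lemma for general $\mu$.

Now let $\mu$ be the semicircle law on $[-2b,2b]$. We must remove the last term of \eqref{eq:shift}, so suppose that $\lambda'<2b$. Since $\mu((\lambda',\infty))\le r/N$, we have $2b-\lambda'\le Cb(r/N)^{2/3}$. This suffices if $b\le r/N$. If $b>r/N$, take $z_-=\lambda'+r/N$ instead. For $z\ge z_-$ the explicit potential of the semicircle law gives
\[
0\le\int\log|z-s|\mu(ds)-L_\mu(z)=\frac{(2b-z)_+^2}{4b^2}\le C\frac rN .
\]
The bound \eqref{eq:ibp} holds, with $2r$ in place of $r$, if $\mu$ is replaced by its restriction to $(-\infty,\lambda']$. The rest of $\mu$ has mass at most $r/N$ and density at most $1/b\le N/r$. Splitting at $|z-s|=(r/N)^2$, we see that it contributes $O(r\log((2+N/r)/\rho))$ to $N\int\log|z-s|\mu(ds)$.
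\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let
\[
T(x)=Nf(x)+\tfrac N2x^TMx+\tfrac N2\inf G,\qquad T^*=\sup_xT(x).
\]
By \eqref{eq:dual}, $T(x)$ is the TAP supremum over those admissible $m$ that project to $x$. So $T^*$ is the full TAP supremum. The partition function is $Z=\int e^{Nf(x)+\frac N2x^TMx}I_x\,dx$, and \eqref{eq:saddle} and Lemma \ref{lem:compare} give
\begin{equation}\label{eq:fibres}
Z=e^{O(\ell)}N^{k/2}\int_{x\in\mathcal U,\,|x|<1}e^{T(x)}\rho^{O(r)}dx .
\end{equation}
Choose $c_0$ so that the exponent $O(r)$ is at most $N/4$ in absolute value.

By \eqref{eq:phi}, $T^*\ge-CN$ and $T(x)\le CN+\frac N2\log\rho$. Hence there is $\rho_0\in(0,\frac12)$, depending only on $K$, such that $T(x)\le T^*+\frac N4\log\rho$ when $\rho\le\rho_0$. The integrand in \eqref{eq:fibres} is thus at most $e^{T^*+Cr}$ everywhere. A ball of radius $\eps$ in $\mathcal U$ has volume $(\eps/\sqrt k)^ke^{O(k)}$, so $\log Z\le T^*+C\ell$.

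On the ball $\{\rho\ge\rho_0\}$ the function $T$ is $CN$-Lipschitz. Indeed, the left-hand side of \eqref{eq:dual} is $2$-Lipschitz in $h$. The right-hand side is $C$-Lipschitz in $\rho$, because only $|z|\le4K/\rho_0$ matters. Therefore $T$ attains $T^*$ at a point $x^*$ of this ball. Restricting \eqref{eq:fibres} to the ball with center $(1-k/N)x^*$ and radius $k/(2N)$ gives $\log Z\ge T^*-C\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Fix $\eps>0$. By weak convergence, all but $o(N)$ eigenvalues of $M_N$ are within $\eps$ of the corresponding quantiles of $\mu$. Move these eigenvalues to the quantiles, keeping the eigenvectors. This changes $\Delta$ by at most $\eps N$. For the new matrix $r=o(N)$, which also forces $(\mu_+-\lambda_{k+1})_+\to0$. Apply Theorem \ref{thm:general} and let $\eps\to0$.
\end{proof}

To see that the dependence on $k$ is optimal, take $M=0$, $\mu=\delta_0$ and $f(\sigma)=-|x|$, where $x$ is the projection of $\sigma$ onto $\mathcal U$ and $k\le N-2$. Then $r=k$ and the TAP supremum is $0$. The density of $x$ under $E$ is at most $N^{k/2}$, so
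\[
\Delta\le\log\Big(N^{k/2}\int_{\R^k}e^{-N|x|}dx\Big)\le-\frac k2\log\frac Nk+Ck .
\]

\section{The log-determinant outside the spectrum}\label{sec:logdet}

We now return to the Gaussian matrix $W$. For $z>2$ let $\tau(z)=-\log(1-g(z)^2)$, and put $\tau=\infty$ for $z\le2$. Let $z(t)$ be the inverse function, with $z(0)=\infty$. Define
\begin{gather*}
t_N=\tfrac13\log N,\qquad\zeta=\max(2,\lambda_1)+\eta,\\
X_N(t)=-\tfrac12Y\big(\max(z(t),\zeta)\big)-\tfrac t4\qquad(0\le t\le t_N).
\end{gather*}
Call a deterministic sequence $w_N$ \emph{regular} if $(w_N-2)/\eta\to\infty$. The goal of this section is the following.

\begin{prop}\label{prop:logdet}
\textup{(a)} For every $\eps>0$ and for $t_0\in\{0,t_N\}$,
\[
\sup_{0\le t\le t_N}\big\{|X_N(t)-X_N(t_0)|-\eps|t-t_0|\big\}=\OP(1).
\]

\textup{(b)} For any deterministic sequence of times $t\in[c,t_N]$, with $c>0$ fixed, $X_N(t)/\sqrt{t/2}$ converges in law to $\mathcal N(0,1)$.

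\textup{(c)} Let $w_N$ be regular. Uniformly in $z\ge w_N$,
\[
D^2=\oP(1)N|g'|,\qquad g_N'=(1+\oP(1))g',\qquad g_N''=(1+\oP(1))g''.
\]
If $\gamma_N$ are random and $\gamma_N-2=(1+\oP(1))(w_N-2)$, then $Y(\gamma_N)=Y(w_N)+\oP(1)$.
\end{prop}

Central limit theorems like (b) are known at fixed points \cite{Johansson} and near the edge \cite{LP,JKOP1}. What we need in addition is the uniformity in (a) and (c). The moment bounds below follow the loop equation method of Bourgade, Mody and Pain \cite{BMP}, which we adapt to the real axis with a cutoff. For the use of Stein's method on linear statistics see \cite{LLW}.

\subsection{The edge}
Let $\mathcal E_A$ be the event that
\[
|\lambda_1-2|\le A\eta,\qquad\sum_{i\ge2}\frac1{(\lambda_1-\lambda_i)^2}\le\frac A{\eta^2},\qquad\Big|\sum_{i\ge2}\frac1{\lambda_1-\lambda_i}-N\Big|\le\frac A\eta .
\]
On $\mathcal E_A$, for any fixed $A'$ and all $z\in(\lambda_1,2+A'\eta]$,
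\begin{equation}\label{eq:near}
g_N(z)=\frac1{N(z-\lambda_1)}+1+O(\sqrt\eta),\qquad g(z)=1+O(\sqrt\eta).
\end{equation}
Estimates like the next one appear in \cite{LS1}. We include a short proof.

\begin{lem}\label{lem:edge}
$\lim_{A\to\infty}\liminf_{N\to\infty}\PP(\mathcal E_A)=1$.
\end{lem}

\begin{proof}
Let $z=2+i\eta$, $x=g_N(z)-z/2$ and $P=g_N^2-zg_N+1$. Then $|P-x^2|\le2\eta$, $\|R\|\le1/\eta$, and
\[
\tr|R|^2=N|\operatorname{Im}g_N|/\eta\le N|x|/\eta .
\]
Apply \eqref{eq:loop} with $\Psi=\bar P$, for which $\nabla\Psi=2\bar x\bar R^2/N$. This gives $\EE|P|^2\le\sqrt\eta\,\EE|xP|+4\eta\,\EE|x|^2$. With $y=|x|/\sqrt\eta$ we get $\EE(y^2-2)_+^2\le\EE[y^3+4y^2+2y]$, and so $\EE y^4\le C$. Therefore $\tr R=N+\OP(1/\eta)$ and $\tr|R|^2=\OP(\eta^{-2})$.

By \cite{RRV}, $|z-\lambda_1|=\OP(\eta)$ and $1/(\lambda_1-\lambda_2)=\OP(1/\eta)$. Thus $|z-\lambda_i|\le\OP(1)(\lambda_1-\lambda_i)$ uniformly in $i\ge2$, which bounds the sum of squares in $\mathcal E_A$. By Cauchy-Schwarz, $\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}$ then differs from $\tr R$ by $\OP(1/\eta)$.
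\end{proof}

\subsection{Moment bounds}
Fix $A\ge1$. In the rest of this section constants may depend on $A$. Put
\[
z_0=2+(A+1)\eta,\qquad z_1=2+4(A+2)^2\eta,\qquad R_0=R(z_0).
\]
Take a smooth $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,A+1]$ and $0$ on $[A+2,\infty)$, and let
\[
\chi=\theta\big(\eta(\tr R_0-N)\big)\,\theta\big(\eta^2\tr R_0^2\big)\,1_{\{\lambda_1<z_0\}} .
\]
This is a smooth function of $W$, because the second factor vanishes when $\lambda_1$ is close to $z_0$. It equals $1$ on $\mathcal E_A$, and the trace norm of $\nabla\chi$ is at most $C/\eta$.

\begin{lem}\label{lem:moments}
For $z\ge z_1$ we have $\|D(z)\chi^2\|_4\le C\omega^{-2}$ and $\|D'(z)\chi^2\|_4\le C\sqrt N\omega^{-5/2}$.
\end{lem}

\begin{proof}
Let $B=z-g-g_N=\omega-D/N$. The left-hand side of \eqref{eq:loop} equals $\EE[BD\Psi]$. On the support of $\chi$ we have $\|R\|\le2/\kappa$ and
\[
g_N(z)\le g_N(z_0)\le1+(A+2)\sqrt\eta\le1+\omega/4,
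\]
whereas $z-g\ge1+\omega/2$. Hence $B\ge\omega/4$, and
\[
\frac1N\tr R^2\le\frac1N\tr RR_0=\frac{g_N(z_0)-g_N(z)}{z-z_0}\le\frac{2B}\kappa .
\]
Using this for $\kappa\le1$, and just $\|R\|\le2/\kappa$ for $\kappa\ge1$, we obtain on the support of $\chi$
\begin{equation}\label{eq:traces}
\frac{\tr R^2}N\le\frac{CB}{\omega^2},\qquad\frac{\tr R^3}N\le\frac{CB}{\omega^4},\qquad\frac{|\tr(R\nabla\chi)|}N\le\frac{C\sqrt\eta}\kappa\le\frac{CB}{\omega^2}.
\end{equation}
Take $\Psi=D^3\chi^8$ in \eqref{eq:loop} and write $x=\omega^2|D|\chi$. By \eqref{eq:traces},
\[
\EE[B\chi^4x^4]\le C\,\EE[B\chi^4(x^3+x^2)],
\]
so $\EE[B\chi^4x^4]\le C\,\EE[B\chi^4]$ by Young's inequality. As $\omega/4\le B\le\omega+|D|/N$ and $N\omega^3\ge1$, this gives $\EE(x\chi)^4\le C(1+\EE[x\chi])$. The first bound follows.

For any $u>0$, Taylor's formula gives
\[
|D'(z)|\le\frac{|D(z)|+|D(z+u)|}u+u\sup_{[z,\infty)}|D''| .
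\]
On the support of $\chi$ the supremum is at most $2\tr R(z)^3+2N\omega^{-3}\le CNB\omega^{-4}$. Also $\|B\chi^2\|_4\le C\omega$ by the first bound. Choosing $u=\sqrt{\omega/N}$ proves the second bound.
\end{proof}

Let $\bar Y=Y+\tau/2$. By \eqref{eq:g}, $\bar Y'=D+g'/\omega$. The next lemma is an approximate Gaussian integration by parts formula for the increments of $\bar Y$.

\begin{lem}\label{lem:stein}
Let $z_1\le w<w'\le\infty$ and $S=\bar Y(w)-\bar Y(w')$. There is a deterministic $v\le2(\tau(w)-\tau(w'))$, with equality if $w'=\infty$, such that for smooth $\psi$ with bounded derivative
\[
\big|\EE[(S\psi(S)-v\psi'(S))\chi^8]\big|\le C\sqrt{\frac\eta{w-2}}\,\big(\|\psi(S)\chi^4\|_2+\sup|\psi'|\big).
\]
\end{lem}

\begin{proof}
Since $\frac1N\tr R^2=-g'-D'/N$, the loop equation can be written as
\[
\omega\,\EE[\bar Y'(z)\Psi]=\tfrac1N\EE[(D^2-D')\Psi]+\tfrac2N\EE\tr(R\nabla\Psi).
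\]
Take $\Psi=\psi(S)\chi^8$, divide by $-\omega$ and integrate over $z\in[w,w']$. The left-hand side becomes $\EE[S\psi(S)\chi^8]$. By Lemma \ref{lem:moments} and \eqref{eq:traces}, the terms containing $D^2$, $D'$ or $\nabla\chi$ contribute at most
\[
C\|\psi(S)\chi^4\|_2\int_w^\infty\frac{\sqrt\eta}{\kappa\omega}dz\le C\sqrt{\frac\eta{w-2}}\,\|\psi(S)\chi^4\|_2 .
\]
As $\nabla S=R(w')-R(w)$, the remaining term is
\[
\EE\Big[\psi'(S)\chi^8\int_w^{w'}\frac2{N\omega}\tr\big(R(z)(R(w)-R(w'))\big)dz\Big].
\]
For finite $y\in\{w,w'\}$ the resolvent identity and \eqref{eq:g} give
\[
\frac1N\tr R(z)R(y)=\frac{g(z)g(y)}{1-g(z)g(y)}-\frac{D(z)-D(y)}{N(z-y)} .
\]
We have $\frac1N\|D'\chi^2\|_4\le C\eta^{3/4}\kappa^{-5/4}$. Averaging between $z$ and $y$ shows that the last fraction, multiplied by $\chi^2$, has $L^4$ norm at most $C\eta^{3/4}(w-2)^{-1/4}(z-2)^{-1}$. Its total contribution is thus at most $C(\eta/(w-2))^{3/4}\sup|\psi'|$.

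Finally put $s=g(w)$ and $s'=g(w')<s$. Since $dz/\omega=-dg/g$, the deterministic part of the integral equals
\[
v=2\log\frac{(1-ss')^2}{(1-s^2)(1-s'^2)}\le2\log\frac{1-s'^2}{1-s^2},
\]
with equality if $s'=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:logdet}}
In each part we work on $\mathcal E_A$, and let first $N\to\infty$ and then $A\to\infty$, using Lemma \ref{lem:edge}.

\begin{proof}[Proof of \textup{(a)}]
Let $t_1=\tau(z_1)=t_N-O(1)$. On $\mathcal E_A$ we have $X_N(t)=-\frac12\bar Y(z(t))$ for $t\le t_1$. For $t\ge t_1$ we have $|X_N(t)-X_N(t_1)|\le C$ by \eqref{eq:near}. Hence Lemma \ref{lem:stein} with $\psi(S)=S$ gives
\[
\|(X_N(t)-X_N(t'))1_{\mathcal E_A}\|_2\le C\sqrt{1+|t-t'|}.
\]
Next, $\|\bar Y'\chi^2\|_2\le C\omega^{-2}$ by Lemma \ref{lem:moments}, and $\int_z^\infty\omega^{-2}=\tau(z)/2+\log(1+g(z))$. So the oscillation of $X_N1_{\mathcal E_A}$ over a time interval of length $l$ has $L^2$ norm at most $C(1+l)$. Combining the two bounds, for integers $n\ge0$,
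\[
\Big\|1_{\mathcal E_A}\sup_{n^2\le|t-t_0|\le(n+1)^2}|X_N(t)-X_N(t_0)|\Big\|_2\le C(n+1).
\]
The probability that $\mathcal E_A$ holds and the supremum in (a) exceeds $x$ is therefore at most $\sum_nC(n+1)^2/(x+\eps n^2)^2$. This tends to zero as $x\to\infty$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
By (a) we may replace $t$ by $\min(t,t_N-t_N^{1/4})$, and so assume that $w=z(t)$ is regular. Take $w'=\infty$ in Lemma \ref{lem:stein}, so that $v=2t\ge2c$ and $S=-2X_N(t)$ on $\mathcal E_A$. Let $\varphi(\xi)=\EE[e^{i\xi S/\sqrt v}\chi^8]$. The lemma gives $\varphi'(\xi)+\xi\varphi(\xi)\to0$ locally uniformly. Thus $\varphi(\xi)-\varphi(0)e^{-\xi^2/2}\to0$. Removing the factor $\chi^8$ changes $\varphi$ by at most $\PP(\mathcal E_A^c)$.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
The function $1/|g'|$ is increasing and at most $z\omega$. By Lemma \ref{lem:moments},
\[
\EE\Big[\chi^4\sup_{z\ge w_N}\frac{D^2}{N|g'|}\Big]\le\int_{w_N}^\infty\frac{2\,\EE[\chi^4|DD'|]}{N|g'|}dz\le\frac C{\sqrt N}\int_{w_N}^\infty\frac{z\,dz}{\omega^{7/2}}\le C\Big(\frac\eta{w_N-2}\Big)^{3/4}.
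\]
This is the first claim. Since $N\kappa^2|g'|\to\infty$, it implies
\begin{equation}\label{eq:locallaw}
g_N=g+\oP(1)\kappa|g'|\qquad\text{uniformly in }z\ge w_N,
\end{equation}
for every regular $w_N$. By convexity, $g_N'(z)$ lies between the difference quotients of $g_N$ with steps $\pm\eps\kappa$. By \eqref{eq:locallaw} these equal $(1+O(\eps)+\oP(1))g'(z)$, which gives the claim for $g_N'$. The same argument applied to the concave function $g_N'$ gives the claim for $g_N''$, because $|g'|\asymp\kappa g''$. Finally, Lemma \ref{lem:moments} shows that the integral of $\EE[|D|\chi^2]$ over $|z-w_N|\le\eps(w_N-2)$ is at most $C\eps$ for $\eps\le1/2$. This proves the last claim.
\end{proof}

\section{The uniform error}\label{sec:uniform}

In this section we expand $\Delta_N$ and prove Theorem \ref{thm:uniform}. Given $b=\sqrt2\beta$ and $h$, let $\gamma>\lambda_1$ now be the unique solution of
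\begin{equation}\label{eq:gamma}
\frac{g_N(\gamma)}b+\frac{h^TR(\gamma)^2h}{b^2}=1 .
\end{equation}
Put $\delta=\gamma-\lambda_1$, $t=\min(\tau(\gamma),t_N)$, and
\begin{equation}\label{eq:V}
V=\frac{\tr R(\gamma)^2}{Nb^2}+\frac{2h^TR(\gamma)^3h}{b^3},\qquad\hat V=V\min(1,\delta/\eta).
\end{equation}

\begin{prop}\label{prop:expansion}
Uniformly in $\beta>0$ and $h\in\R^N$,
\[
\Delta_N(\beta,h)=X_N(t)+\frac t4-\frac12\log\hat V+\OP(1).
\]
If $w_N$ is regular, the remainder is $\oP(1)$ uniformly over those $(\beta,h)$ with $\gamma\ge w_N$.
\end{prop}

Let $z_2=2+A'\eta$, where $A'\ge2A+2$ is so large that $N(1-g(z_2)^2)^3\ge16$ for large $N$. Let $\mathcal G$ be the event that $\mathcal E_A$ holds, $\|W\|\le3$, and
\begin{equation}\label{eq:good}
D^2\le N|g'|\quad\text{and}\quad|g_N'|\ge|g'|/2\qquad\text{on }[z_2,\infty).
\end{equation}
Proposition \ref{prop:logdet}(c) holds for every regular sequence, however slowly $(w_N-2)/\eta$ diverges. Hence $\liminf_N\PP(\mathcal G)$ is as close to $1$ as we like if $A$ and $A'$ are large. To prove an $\OP(1)$ bound it thus suffices to work on $\mathcal G$, with constants depending on $A$ and $A'$.

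\begin{proof}[Proof of Proposition \ref{prop:expansion}]
Apply Proposition \ref{prop:reduction} with $n=N$, $\rho=1$, $M=bW$ and the semicircle law on $[-2b,2b]$. The minimizer of $G_N$ is $b\gamma$. Moreover $G_N''(b\gamma)=V$ and $N(G-G_N)(bz)=Y(z)$. Therefore
\begin{equation}\label{eq:exact}
\Delta_N=-\tfrac12Y(\gamma)-\tfrac12\log V+\tfrac12\mathcal R+\mathsf e,\qquad\mathcal R=N\big(G(b\gamma)-\inf G\big).
\end{equation}
The function $z\mapsto Q(bz)$ is convex, with derivative $g_N(\gamma)$ at $\gamma$. So
\begin{equation}\label{eq:R}
0\le\mathcal R\le N\sup_{z>\lambda_1}\int_\gamma^z\big(g(x)-g_N(\gamma)\big)dx .
\end{equation}
This bound depends on $(\beta,h)$ only through $\gamma$. We estimate it on $\mathcal G$.

Suppose first that $\gamma\ge z_2$, and put $s=g(\gamma)$, $s'=g_N(\gamma)$. By \eqref{eq:good} and the choice of $A'$, we have $|s-s'|\le s(1-s^2)/4$, so $s'\in(0,1)$. The integral in \eqref{eq:R} is largest at $z=s'+1/s'$, and hence
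\[
\mathcal R\le N|s-s'|\,|s'+1/s'-\gamma|=N(s-s')^2\frac{1-ss'}{ss'}\le\frac{2D(\gamma)^2}{N|g'(\gamma)|}\le2 .
\]
In this case $\hat V=V$ and $-\frac12Y(\gamma)=X_N(t)+t/4$, so the expansion follows from \eqref{eq:exact}. If $\gamma\ge w_N$, Proposition \ref{prop:logdet}(c) shows that $\mathcal R=\oP(1)$ and that $\delta^2\tr R(\gamma)^2\to\infty$ in probability, both uniformly. Then $\mathsf e=\oP(1)$ as well.

Suppose next that $\gamma<z_2$, so that \eqref{eq:near} applies and $\delta\le C\eta$. For $z<\gamma$ the integral in \eqref{eq:R} is at most $\delta(\frac1{N\delta}+C\sqrt\eta)\le C/N$. For $z>\gamma$ the integrand is at most $g(x)-1+C\sqrt\eta$, which is at most $C\sqrt\eta$ everywhere and negative for $x\ge2+C'\eta$. So again $\mathcal R\le C$. By \eqref{eq:near} we also have $Y'(x)=(x-\lambda_1)^{-1}+O(1/\eta)$ on $(\lambda_1,\zeta]$, and integration gives
\[
Y(\gamma)=Y(\max(\gamma,\zeta))+\log\min(1,\delta/\eta)+O(1).
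\]
For large $N$ we have $z(t_N)\le2+\eta\le\zeta$, and so $\max(\gamma,\zeta)=\max(z(t),\zeta)$. Inserting this in \eqref{eq:exact} completes the proof.
\end{proof}

It remains to see how much the field can change the curvature.

\begin{lem}\label{lem:curvature}
On $\mathcal G$ we have $ce^t\le\hat V\le Ce^{2t}$ for all $\beta\in(0,K]$ and $|h|\le K$, with constants depending on $A,A',K$.
\end{lem}

\begin{proof}
By \eqref{eq:gamma}, $V\le2/(b\delta)$ and $b\ge g_N(\gamma)\ge1/(\delta+6)$. Thus $\hat V\le2(\delta+6)/\max(\delta,\eta)$. This is the upper bound, because $e^{-2t}\asymp\min(1,\max(\delta,\eta))$.

If $\gamma<z_2$, then $V\ge1/(Nb^2\delta^2)$ and $\delta\le C\eta$ give $\hat V\ge c/(N\eta^2)=ce^{t_N}$. If $\gamma\ge z_2$, then by \eqref{eq:good} and \eqref{eq:g}
\[
\hat V=V\ge\frac{|g'(\gamma)|}{2b^2}=\frac{e^tg(\gamma)^2}{2b^2}\ge\frac{e^t}{2b^2\gamma^2}.
\]
Equation \eqref{eq:gamma} gives $(b\delta)^2\le b\delta+|h|^2$, so $b\gamma\le1+|h|+3b\le C$.
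\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
By Proposition \ref{prop:expansion} and Lemma \ref{lem:curvature}, uniformly in $\beta\le K$ and $|h|\le K$,
\[
X_N(t)-\tfrac34t-\OP(1)\le\Delta_N(\beta,h)\le X_N(t)-\tfrac14t+\OP(1).
\]
Apply Proposition \ref{prop:logdet}(a) with $t_0=0$ on the right and with $t_0=t_N$ on the left. This gives
\begin{equation}\label{eq:twosided}
X_N(t_N)-\tfrac14\log N-\OP(1)\le\inf\Delta_N\le\sup\Delta_N\le\OP(1).
\end{equation}
Also $\sup\Delta_N\ge\lim_{\beta\to0}\Delta_N(\beta,0)=0$, so the first claim holds.

Now take $h=0$ and $\beta=K$, so that $g_N(\gamma)=b>1$. On $\mathcal G$ we saw that $g_N<1$ on $[z_2,\infty)$. Hence $\gamma<z_2$ and $t=t_N-O(1)$, and \eqref{eq:near} gives $1/(N\delta)=b-1+O(\sqrt\eta)$. Therefore $\hat V\ge1/(Nb^2\delta\eta)\ge ce^{2t_N}$. By Propositions \ref{prop:expansion} and \ref{prop:logdet}(a), the lower bound in \eqref{eq:twosided} is attained up to $\OP(1)$. Since $X_N(t_N)=\OP(\sqrt{\log N})$, we conclude that
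\[
\sup|\Delta_N|=\tfrac14\log N-X_N(t_N)+\OP(1).
\]
The theorem follows from Proposition \ref{prop:logdet}(b), as $t_N/2=\frac16\log N$.
\end{proof}

\section{The limit law of the error}\label{sec:clt}

In this section we prove Theorem \ref{thm:clt}. Write $b=\sqrt2\beta_N$, $h=h_N$ and $s=b(1-q)$. Equation \eqref{eq:q} reads
\begin{equation}\label{eq:q2}
q(1-s^2)=|h|^2(1-q)^2 .
\end{equation}
If $h\ne0$ then $q>0$, and if $h=0$ then $q=(1-1/b)_+$. In both cases $s\le1$. By \eqref{eq:q} we also have $1-q\ge c$, and so $s\ge c$. Put
\[
t_*=\log\frac1a\in[c,t_N],\qquad V_*=\frac{(1-q)^2}a+\frac{2q(1-q)}{a^2}.
\]
The numerator in Theorem \ref{thm:clt} equals $\Delta_N-t_*/4+\frac12\log V_*$. So the theorem follows from Proposition \ref{prop:logdet}(b) and the next lemma.

\begin{lem}
Under the assumptions of Theorem \ref{thm:clt},
\[
\Delta_N(\beta_N,h_N)=X_N(t_*)+\frac{t_*}4-\frac12\log V_*+\oP(\sqrt{t_*}).
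\]
\end{lem}

\begin{proof}
By rotational invariance, the coordinate vector $\tilde h$ of $h$ in the eigenbasis of $W$ (with random signs) is uniform on the sphere of radius $|h|$ and independent of the eigenvalues. Given the eigenvalues, $h^TR^jh$ thus has mean $|h|^2\tr R^j/N$ and variance at most $2|h|^4\tr R^{2j}/N^2$. Along a regular sequence, for $j=2,3$, Proposition \ref{prop:logdet}(c) gives $\tr R^{2j}/(\tr R^j)^2\le\|R\|^j/\tr R^j=\oP(1)$. Hence along any regular sequence
\begin{equation}\label{eq:iso}
h^TR^2h=(1+\oP(1))|h|^2|g'|,\qquad2h^TR^3h=(1+\oP(1))|h|^2g''.
\end{equation}
By passing to subsequences it suffices to treat two cases.

\emph{Case 1: $(1-s^2)/\sqrt\eta\to\infty$.} Then $a=1-s^2$ for large $N$, and $z_*=s+1/s=z(t_*)$ is regular. By \eqref{eq:g} and \eqref{eq:q2},
\[
\frac{g(z_*)}b+\frac{|h|^2|g'(z_*)|}{b^2}=1,\qquad\frac{|g'(z_*)|}{b^2}+\frac{|h|^2g''(z_*)}{b^3}=V_* .
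\]
Fix $\eps\in(0,\frac12)$ and let $z_\pm=2+(1\pm\eps)(z_*-2)$. By \eqref{eq:locallaw} and \eqref{eq:iso}, with probability tending to one,
\[
g_N(z_+)<g(z_*)<g_N(z_-),\qquad h^TR(z_+)^2h\le|h|^2|g'(z_*)|\le h^TR(z_-)^2h .
\]
Here we used that $\sqrt\kappa|g'|$ is decreasing. The left-hand side of \eqref{eq:gamma} is decreasing in $\gamma$, so $\gamma\in(z_-,z_+)$. The expression for $V$ in \eqref{eq:V} is also decreasing in $\gamma$, so $V$ lies between its values at $z_\pm$. As $\eps$ is arbitrary, we get $\gamma-2=(1+\oP(1))(z_*-2)$ and $V=(1+\oP(1))V_*$. By Proposition \ref{prop:logdet}(c), $Y(\gamma)=Y(z_*)+\oP(1)$. The second part of Proposition \ref{prop:expansion} now gives the claim with remainder $\oP(1)$.

\emph{Case 2: $1-s^2\le C\sqrt\eta$.} Then $t_*=t_N-O(1)$, so a remainder $\OP(1)$ is enough. We have $1/b=1-q+O(\sqrt\eta)$ and $V_*\asymp(q+\sqrt\eta)/\eta$, and $|h|^2\le Cq\sqrt\eta$ by \eqref{eq:q2}.

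Along any regular sequence $w_N\le3$, \eqref{eq:locallaw} and \eqref{eq:iso} show that $g_N/b<s/b=1-q$ and $h^TR^2h/b^2\le q$ with probability tending to one. In that event $\gamma<w_N$. As the sequence is arbitrary, $\delta=\OP(\eta)$. Hence $t=t_*+\OP(1)$, and $X_N(t)=X_N(t_*)+\OP(1)$ by Proposition \ref{prop:logdet}(a). By Proposition \ref{prop:expansion} it remains to show that $\log(\hat V/V_*)=\OP(1)$.

Let $y_i=\tilde h_i/(b(\gamma-\lambda_i))$ and $p=1/(Nb\delta)+y_1^2$. If $h\ne0$ then $|h|^2/(N\tilde h_1^2)=\OP(1)$. Lemma \ref{lem:edge} and Markov's inequality, conditionally on the eigenvalues, therefore give
\[
\sum_{i\ge2}y_i^2\le y_1^2\,\frac{\delta^2}{\tilde h_1^2}\sum_{i\ge2}\frac{\tilde h_i^2}{(\lambda_1-\lambda_i)^2}=\OP(p).
\]
The same conclusion is trivial if $h=0$. By \eqref{eq:near}, equation \eqref{eq:gamma} reads
\[
p+\sum_{i\ge2}y_i^2=q+\OP(\sqrt\eta).
\]
Moreover $\sqrt\eta=\OP(p)$, because $p\ge1/(Nb\delta)$. These three estimates show that $p/(q+\sqrt\eta)$ and its inverse are $\OP(1)$. Finally, \eqref{eq:V} gives
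\[
p\le b\delta V\le2p+2\sum_{i\ge2}y_i^2+\frac\delta{Nb}\sum_{i\ge2}\frac1{(\lambda_1-\lambda_i)^2}=\OP(p).
\]
Since $\hat V=\delta V/\max(\delta,\eta)$, we obtain $\log\hat V=\log(p/\eta)+\OP(1)=\log V_*+\OP(1)$.
\end{proof}

\end{document}
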